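\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\xhat}{\widehat{x}}

\title{Convergent Sparse Approximate Inverses\\ from Columnwise Residual Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse approximate inverse (SPAI) algorithms control the residual of each column separately. The standard theory turns this into a convergence guarantee by making a norm of $I-AM$ less than one, which can force $M$ to be dense. At practical tolerances there is no guarantee, even for the condition number of $AM$.

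We show that columnwise bounds suffice if they are available at all tolerances. Let $A$ be any nonsingular $n\times n$ matrix, and suppose that for every $\delta\in(0,1)$ column residuals of size $\delta$ can be reached with $\Gamma/\delta^2$ nonzeros in total. Then for every $\varepsilon\in(0,1)$ there is a single matrix $M$, complex in general, with $O(\varepsilon^{-2}\Gamma\log^3n)$ nonzeros and $\|(I-AM)^t\|_F\le\sqrt n\,\varepsilon^t$ for all $t$. For fixed $\varepsilon$ this count is optimal in the worst case, up to the logarithmic factor. The same theorem holds for SPAI with a fixed number of nonzeros per column. It gives $n\operatorname{polylog}n$ nonzeros for column diagonally dominant matrices, for matrices of fixed bandwidth, and for uniformly elliptic difference systems in divergence form with rough, nonsymmetric coefficients. The matrix $M$ is obtained from the columnwise approximations in expected polynomial time, in exact arithmetic. The corresponding left preconditioner makes iterative refinement converge without an inner solver when it is stored and applied in a precision $u_f$ with $Cn^2u_f\cond_2(A)\le\varepsilon\le1/4$.
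\end{abstract}

\section{Introduction}

Let $A$ be a nonsingular $n\times n$ matrix. One of the simplest ways to solve $Ax=b$ is to store a sparse matrix $M\approx A^{-1}$ and repeat the update $x_{i+1}=x_i+M(b-Ax_i)$, possibly with Krylov acceleration. Each step consists of two matrix--vector products, so the method suits parallel and low precision hardware. The usual source of $M$ is the SPAI algorithm of Grote and Huckle \cite{GH}, which adds nonzeros to the $k$th column $m_k$ until $\|e_k-Am_k\|_2$ falls below a tolerance.

The stopping test concerns the columns of $R=I-AM$, whereas convergence depends on the powers of $R$. The classical results connect the two only when the tolerance is so small that a norm of $R$ is less than one \cite{CDG,GH}. This can require a dense $M$ even for a bidiagonal matrix. In practice the tolerance is taken between $0.1$ and $0.5$, and nothing is guaranteed.

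Carson and Khan \cite{CK} met this gap in their study of mixed precision iterative refinement with SPAI preconditioning. They determined a precision in which a tolerance $\varepsilon$ can be reached. To pass from there to convergence of the refinement, they used the estimate
\begin{equation}\label{eq:CK}
\kappa_\infty(PA)\lesssim(1+2n\varepsilon)^2
\end{equation}
for the left preconditioner $P$, while noting that it is not a rigorous bound. They also plotted the number of nonzeros against the tolerance, and observed experimentally a tradeoff between sparsity and the rate of convergence.

In this paper we show that this curve of nonzeros against tolerance determines a sufficient cost for guaranteed convergence. Suppose that every tolerance $\delta\in(0,1)$ can be met with at most $\Gamma/\delta^2$ nonzeros. We recombine the columns obtained at $\lceil\log_2n\rceil$ tolerances into one matrix $M$ with
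\[
\nnz(M)\le C\varepsilon^{-2}\Gamma\log^3n,
\qquad
\|(I-AM)^t\|_F\le\sqrt n\,\varepsilon^t\quad\text{for all }t\ge0 .
\]
For $t=1$ the second inequality is the familiar bound for a run with tolerance $\varepsilon$. Here it holds for every power. For $\varepsilon\le1/2$ it makes \eqref{eq:CK} a true inequality, and it bounds the number of GMRES iterations by $O(\log(n/\tau))$ for a relative residual $\tau$. Nothing is assumed about the symmetry, sparsity, spectrum or conditioning of $A$. By comparison, the classical guarantee under the same hypothesis uses a tolerance below $n^{-1/2}$ and can cost of order $n\Gamma$ nonzeros.

The exponent $2$ in the hypothesis is a threshold. Suppose that tolerance $\delta$ costs $n\delta^{-\alpha}$ nonzeros. If $\alpha\le2$, nearly linear storage suffices. If $\alpha>2$, the worst-case storage is $n^{2-2/\alpha}$ up to logarithms. Diagonally dominant, banded and uniformly elliptic problems all satisfy the hypothesis, or its fixed-pattern analogue, with nearly linear $\Gamma$.

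There are three limitations. First, $M$ is in general complex even if $A$ is real. We obtain a real $M$, with weaker bounds, when $A$ is sparse and the hypothesis holds for each column separately. Second, the bound is on the total number of nonzeros, and some columns of $M$ may be dense. Third, the recombination is analyzed in exact arithmetic, takes polynomial rather than nearly linear time, and has large constants. The results therefore concern what a sparse approximate inverse can achieve, and we report no experiments.

Section~\ref{sec:background} reviews SPAI, iterative refinement and related work. Section~\ref{sec:analysis} gives the construction and its analysis, including the use of the preconditioner in low precision. Section~\ref{sec:examples} contains the matrix classes and the lower bounds, and Section~\ref{sec:conclusion} lists open problems.

\section{Background and related work}\label{sec:background}

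\subsection{Notation}

Throughout, $n\ge2$, logarithms are to base $2$, and $L=\lceil\log n\rceil$. We write $\nnz(\cdot)$ for the number of nonzero entries and $y(j)$ for the $j$th entry of a vector $y$. Absolute values and inequalities between arrays are entrywise. The condition numbers we use are
\[
\kappa_p(A)=\|A\|_p\|A^{-1}\|_p,\qquad
\cond_2(A)=\big\||A^{-1}||A|\big\|_2,\qquad
\cond_2(A,x)=\frac{\big\||A^{-1}||A||x|\big\|_2}{\|x\|_2}.
\]
The letter $C$ denotes a constant that may change between occurrences. It is absolute unless we say otherwise. Hats mark quantities computed in floating point.

\subsection{Sparse approximate inverse preconditioners}

Minimizing $\|I-AM\|_F$ over a sparsity pattern amounts to solving $n$ independent least squares problems, one for each column; see \cite{Benzi}. Adaptive methods fix a tolerance and let the pattern grow. Static methods fix the pattern and accept the resulting residual. We measure the cost of the two approaches by a number $\Gamma\ge n$ for which one of the following conditions holds.
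\begin{itemize}
\item[(T)] For every $\delta\in(0,1)$ there is a matrix $\widetilde M$ with $\nnz(\widetilde M)\le\Gamma/\delta^2$ such that every column of $I-A\widetilde M$ has $2$-norm at most $\delta$.
\item[(S)] For every integer $s\ge1$ there is a matrix $\widetilde M$ with at most $s$ nonzeros per column and $\|I-A\widetilde M\|_F^2\le\Gamma/s$.
\end{itemize}
Every nonsingular matrix satisfies both conditions with $\Gamma=n^2$. We will use only the $L$ values $\delta^2=2^{-\ell}$ or $s=2^\ell$, $1\le\ell\le L$, so a valid $\Gamma$ can be read off from $L$ runs of any SPAI algorithm. The runs need not be optimal, and they may be done in low precision, since only their true residuals and nonzero counts matter.

If all column residuals are at most $\delta$, then $\|R\|_2\le\sqrt n\,\delta$ and $\|R\|_1\le\sqrt p\,\delta$, where $p$ is the largest number of nonzeros in a column of $R$ \cite{GH}. The classical guarantees apply when one of these bounds is less than one. Sharper estimates of the same norms would not remove the difficulty.

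\begin{example}\label{ex:bidiag}
Let $A$ have ones on the diagonal and $-1$ on the subdiagonal, so that $A^{-1}$ is the lower triangular matrix of ones. We have $A^{-1}-M=A^{-1}R$. If $m_{jk}=0$ for some $k\le j$, then $\sum_{i\le j}r_{ik}=1$. Hence $\|R\|_1<1$ forces $\nnz(M)\ge n(n+1)/2$. Moreover, row $j$ of $A^{-1}R$ has squared norm at most $j\|R\|_2^2$, which bounds the number of zeros among $m_{j1},\dots,m_{jj}$. Hence
\[
\nnz(M)\ge(1-\|R\|_2^2)\,n(n+1)/2 .
\]
Yet this matrix satisfies (T) with $\Gamma=n$, by Proposition~\ref{prop:classes} below.
\end{example}

At the other extreme, a small spectral radius is too weak a goal. If all principal minors of $A$ are nonzero, some complex diagonal $M$ makes $R$ nilpotent \cite{Friedland}, with no control over the size of the intermediate powers. This is why we bound all powers of $R$.

\subsection{Mixed precision iterative refinement}

Following \cite{CH}, we distinguish a working precision $u$, a residual precision $u_r$ and a preconditioner precision $u_f$, with $u_r\le u\le u_f$. As in \cite{CK}, a left preconditioner is obtained by computing $M$ for $A^T$ and setting $P=M^T$. In \cite{CK} each correction is computed by preconditioned GMRES. We will be able to use the simpler scheme below.

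\begin{algorithm}[Refinement with an explicit approximate inverse]\label{alg:ir}
Round $P$ to precision $u_f$ and set $x_0=0$. For $i=0,1,\dots$:
\begin{enumerate}
\item Compute $r_i=b-Ax_i$ in precision $u_r$ and round it to precision $u_f$.
\item Compute $d_i=Pr_i$ in precision $u_f$.
\item Compute $x_{i+1}=x_i+d_i$ in precision $u$.
\end{enumerate}
\end{algorithm}

\subsection{Related work}

The closest results are those of Grote and Huckle \cite{GH} and Carson and Khan \cite{CK}; see \cite{Carson} for a recent account of the latter. Other analyses of Frobenius norm preconditioners also work with a norm of $R$ that is less than one \cite{CDG,JZ}. Brarda et al.\ \cite{Brarda} observe that a small Frobenius residual need not give a good spectrum, and optimize spectral objectives numerically on a fixed pattern. Jambulapati et al.\ \cite{JLM} compute nearly optimal preconditioners from a given dictionary of positive semidefinite matrices. We know of no earlier general convergence guarantee from columnwise residuals that goes beyond the norm criteria.

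For particular classes of matrices, approximate inverses of nearly linear or almost linear size are known in other formats. These include products of sparse matrices for diagonally dominant systems \cite{PS,CKP}, and hierarchical matrices and sparse triangular factors for elliptic problems \cite{BH,SSO}. SPAI has also been combined with a wavelet basis \cite{CTW} and with multigrid \cite{TW}. These methods have far cheaper setup than ours, but each depends on special structure and represents the inverse by more than one sparse matrix.

Random sampling has been used to build preconditioners for diagonally dominant matrices \cite{QS}, and in Richardson iterations that draw new samples at every step \cite{CKPPR,WW}. We borrow several standard tools. Randomized telescoping sums are from Rhee and Glynn \cite{RG}. Lemma~\ref{lem:maurey} is Maurey's sampling argument \cite{Pisier}. The repeated truncation in Lemma~\ref{lem:flat} resembles the algorithm of Lyubarskii and Vershynin \cite{LV} for Kashin representations. Lemma~\ref{lem:powers} is a moment calculation in the tradition of spectral radius bounds for matrices with independent entries \cite{BBK,Han}. Those bounds do not apply here, because the entries within a column of our matrices are strongly dependent.

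\section{Analysis of a randomized SPAI construction}\label{sec:analysis}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $A\in\C^{n\times n}$ be nonsingular and satisfy {\rm(T)} or {\rm(S)} with $\Gamma\ge n$. For every $\varepsilon\in(0,1)$ there is $M\in\C^{n\times n}$ with
\begin{equation}\label{eq:main}
\nnz(M)\le C\varepsilon^{-2}\Gamma\log^3n,
\qquad
\|(I-AM)^t\|_F\le\sqrt n\,\varepsilon^t\quad(t=0,1,2,\dots).
\end{equation}
Given $A$ and the $L$ matrices that {\rm(T)} or {\rm(S)} provides at the dyadic values, a randomized algorithm finds such an $M$ in an expected number of exact arithmetic operations that is polynomial in $n$.
\end{theorem}

\begin{corollary}\label{cor:kappa}
If $\varepsilon\le1/2$, then $M$ is nonsingular, and $\kappa_1(AM)$ and $\kappa_\infty(AM)$ are at most $(1+2n\varepsilon)^2$. In exact arithmetic, $t$ iterations of GMRES on $AM$ reduce the residual norm by a factor of at most $\sqrt n\,\varepsilon^t$.
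\end{corollary}

\begin{proof}
In the $1$- and $\infty$-norms, $\|R^t\|\le\sqrt n\|R^t\|_F\le n\varepsilon^t$. Thus $\|AM\|\le1+n\varepsilon$, and the Neumann series gives $\|(AM)^{-1}\|\le1+n\varepsilon/(1-\varepsilon)\le1+2n\varepsilon$. For GMRES, use the residual polynomial $(1-z)^t$.
\end{proof}

The idea of the construction is to write each column of $A^{-1}$ as a sum of increments between successive SPAI approximations. An increment at tolerance $\delta$ is kept with probability roughly $\delta^2$, and rescaled so that the expected residual is zero. All levels then cost about the same. If a new sample could be drawn at every step, convergence in mean square would follow at once.

For a fixed sample, however, small independent columns with mean zero are not enough. Let $\mathbf1$ be the vector of ones and $D$ a diagonal matrix of random signs. The matrix $(I+n^{-1/2}\mathbf1\mathbf1^T)D$ has independent centered columns of norm at most $2$. It has at least $n-2$ eigenvalues equal to $\pm1$, and its determinant has modulus $1+\sqrt n$. Its spectral radius is therefore always at least $n^{1/4}$.

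The difficulty is that a high power of the matrix uses the same random variable several times. We handle this in three ways. We modify the increments so that their residuals have no large entries. We sample more often in columns on which residuals accumulate. Finally, we use complex weights whose first $L$ moments all vanish.

\subsection{Decompositions of the columns}

A \emph{decomposition} of $y\in\C^n$ is a finite list of nonzero vectors $d_i$ with sum $y$. Its \emph{mass} is
\[
\sum_i\nnz(d_i)^{1/2}\,\|Ad_i\|_2 .
\]
The mass is at least $\|Ay\|_2$. It adds when lists are joined, and it is multiplied by $|\alpha|$ when a list is multiplied by a scalar $\alpha$.

\begin{lemma}\label{lem:mass}
Under {\rm(T)} or {\rm(S)}, the columns $A^{-1}e_k$ have decompositions whose masses $\mu_k$ satisfy
\[
G:=\sum_{k=1}^n\mu_k^2\le9(L+1)^2\Gamma .
\]
\end{lemma}

\begin{proof}
For $1\le\ell\le L$ let $M_\ell$ be the matrix for $\delta^2=2^{-\ell}$, or for $s=2^\ell$. Put $M_0=0$ and $M_{L+1}=A^{-1}$. Since $\Gamma\ge n$, these two matrices obey the same bounds with $\ell=0$ and $\ell=L+1$. Decompose $A^{-1}e_k$ into the nonzero vectors among $d_{k\ell}=(M_\ell-M_{\ell-1})e_k$, $1\le\ell\le L+1$.

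Under (T) we have $\|Ad_{k\ell}\|_2^2\le(1+\sqrt2)^22^{-\ell}\le6\cdot2^{-\ell}$ and $\sum_k\nnz(d_{k\ell})\le\frac32 2^\ell\Gamma$. Under (S) we have $\sum_k\|Ad_{k\ell}\|_2^2\le6\cdot2^{-\ell}\Gamma$ and $\nnz(d_{k\ell})\le\frac32 2^\ell$. In both cases $\sum_k\nnz(d_{k\ell})\|Ad_{k\ell}\|_2^2\le9\Gamma$ for each $\ell$. The Cauchy--Schwarz inequality over $\ell$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:maurey}
Let $y$ have a decomposition of mass at most $\mu$, and let $T>0$. Then there is a vector $\tilde y$ that has a decomposition of mass at most $4\mu$ and satisfies
\[
\nnz(\tilde y)\le4T,\qquad\|A(y-\tilde y)\|_2^2\le4\mu^2/T .
\]
\end{lemma}

\begin{proof}
Let $s_i=\nnz(d_i)$ and $\omega_i=s_i^{1/2}\|Ad_i\|_2$. Keep each $d_i$ independently with probability $p_i=\min\{1,T\omega_i/(\mu s_i)\}$, and let $\tilde y$ be the sum of $d_i/p_i$ over the vectors kept. The expected mass is at most $\mu$, the expected number of nonzeros is at most $\sum_ip_is_i\le T$, and
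\[
\E\|A(y-\tilde y)\|_2^2=\sum_i(p_i^{-1}-1)\frac{\omega_i^2}{s_i}\le\frac\mu T\sum_i\omega_i\le\frac{\mu^2}T .
\]
By Markov's inequality, the three claims hold together with probability at least $1/4$.
\end{proof}

\subsection{Removing large residual entries}

Fix a vector $g\in\R^n$ with $g_k\ge\mu_k$ for all $k$. Note that $g_k\ge\|e_k\|_2=1$. By combining the decompositions of the columns, we see that for every $h\in\C^n$,
\begin{equation}\label{eq:l1}
A^{-1}h\text{ has a decomposition of mass at most }\sum_jg_j|h(j)| .
\end{equation}
We call a triple $(z,s,\theta)$, with $z\in\C^n$ and $s,\theta>0$, \emph{flat} if
\begin{equation}\label{eq:flat}
\nnz(z)\le2s,\qquad\|Az\|_2^2\le4\theta^2s,\qquad|Az|\le32\,\theta g .
\end{equation}
The last condition is the one that SPAI does not provide. We show that it can be obtained at the price of a constant factor in mass.

\begin{lemma}\label{lem:flat}
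Let $d\ne0$, $s=\nnz(d)$ and $\theta=\|Ad\|_2/\sqrt s$, so that $d$ has mass $\theta s$. Then $d=z+y$, where $(z,s,\theta)$ is flat and $y$ has a decomposition of mass at most $\theta s/3$.
\end{lemma}

\begin{proof}
Starting from $r_0=Ad$, we construct vectors $r_i$ with $\|r_i\|_2^2\le8^{-i}\theta^2s$. Given $r_i$, put $\tau_i=16\cdot2^{-i}\theta$ and split $r_i=f_i+h_i$, where $h_i$ consists of the entries with $|r_i(j)|>\tau_ig_j$. If $h_i=0$, stop. Otherwise,
\[
\sum_jg_j|h_i(j)|\le\frac{\|r_i\|_2^2}{\tau_i}\le\frac{4^{-i}\theta s}{16}.
\]
By \eqref{eq:l1}, we may apply Lemma~\ref{lem:maurey} to $A^{-1}h_i$ with $\mu=4^{-i}\theta s/16$ and $T=2^{-i}s/8$. This gives a vector $y_i$ with at most $2^{-i}s/2$ nonzeros and a decomposition of mass at most $4^{-i}\theta s/4$. The vector $r_{i+1}=h_i-Ay_i$ satisfies $\|r_{i+1}\|_2^2\le4\mu^2/T=8^{-i-1}\theta^2s$, as required.

Once $i\ge\log s$ we have $\|r_i\|_2\le\tau_i$, so $h_i=0$ and the process stops. Let $y=\sum_iy_i$ and $z=d-y$. Then $\nnz(y)\le s$, and $y$ has a decomposition of mass at most $\theta s/3$. Since $Az=\sum_if_i$,
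\[
|Az|\le\sum_i\tau_ig\le32\,\theta g,\qquad
\|Az\|_2\le\sum_i8^{-i/2}\theta\sqrt s\le2\theta\sqrt s .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:flat}
For each $k$ there is a finite family of flat triples $(z_a,s_a,\theta_a)$, $a\in\cA_k$, with
\begin{equation}\label{eq:flatdec}
A^{-1}e_k=\sum_{a\in\cA_k}z_a,\qquad\sum_{a\in\cA_k}\theta_as_a\le2g_k .
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:flat} to every vector in the decomposition of $A^{-1}e_k$. Keep the flat triples, join the decompositions of the remainders, and repeat. The mass of the remainder falls by a factor of at least $3$ in each round, so the triples produced satisfy $\sum\theta_as_a\le\frac32g_k$. After $O(\log n)$ rounds the remainder $y$ has a decomposition of mass at most $\theta=g_k/(2n)$. Then $\|Ay\|_2\le\theta$, so $(y,n,\theta)$ is flat. This last triple adds $g_k/2$ to the sum.
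\end{proof}

\subsection{Powers of the random residual}

We first construct the weights. The value $\xi=1$ will mean that a term is omitted from $M$.

\begin{lemma}\label{lem:xi}
For every $p\in(0,1)$ there is a finitely supported complex random variable $\xi$ with
\[
\mathbb P(\xi\ne1)=p,\qquad|\xi|\le2/p,\qquad\E|\xi|^2\le4/p,\qquad\E\xi^i=0\quad(1\le i\le L).
\]
\end{lemma}

\begin{proof}
Let $\rho=p/(2-p)$, $N=2L+1$, and let $\zeta$ be a primitive $N$th root of unity. The values $K_j=\sum_{|l|\le L}\rho^{|l|}\zeta^{jl}$ of the truncated Poisson kernel are real and satisfy $K_j\le(1+\rho)/(1-\rho)=1/(1-p)$. Let $\xi=1$ with probability $1-p$, and for $0\le j<N$ let $\xi=\zeta^j/\rho$ with probability $(1-(1-p)K_j)/N$.

We have $N^{-1}\sum_j\zeta^{ji}K_j=\rho^i$ for $0\le i\le L$. The case $i=0$ shows that the probabilities sum to one. For $1\le i\le L$ we get $\E\xi^i=(1-p)-\rho^{-i}(1-p)\rho^i=0$. Finally, $|\xi|\le1/\rho\le2/p$ and $\E|\xi|^2=1-p+p/\rho^2=(4-3p)/p$.
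\end{proof}

Now let $\cA$ be a finite set of labels. Each label $a$ has a column index $k(a)$, a fixed vector $c_a\in\C^n$, and a random scalar $\xi_a$. The scalars are independent. Put
\begin{equation}\label{eq:X}
X=\sum_{a\in\cA}\xi_ac_ae_{k(a)}^T .
\end{equation}

\begin{lemma}\label{lem:powers}
Let $t\ge1$, and suppose that $|\xi_ac_a(j)|\le\eta$ for all $a$ and $j$.
\begin{itemize}
\item[\rm(a)] If $\E\xi_a^i=0$ for all $a$ and $1\le i\le t$, and $\sum_a\E|\xi_ac_a(j)|^2\le\sigma^2$ for all $j$, then for all $j$,
\[
\E\|e_j^TX^t\|_2^2\le(\sqrt t\,\sigma+t\eta)^{2t}.
\]
\item[\rm(b)] If $\E\xi_a=0$ for all $a$, and $\sum_a\E|\xi_ac_a(j)|\le\beta$ for all $j$, where $\beta\ge t\eta$, then for all $j$,
\[
\E\|e_j^TX^t\|_2^2\le(4t\beta\eta)^t.
\]
\end{itemize}
\end{lemma}

\begin{proof}
We begin with a counting estimate. The \emph{type} of a sequence $\ba=(a_1,\dots,a_N)$ of labels is the partition of $\{1,\dots,N\}$ into classes of positions with equal labels. Let $Y_a$, $a\in\cA$, be independent nonnegative random vectors with $Y_a(j)\le y_0$ and $\sum_a\E Y_a(j)\le y_1$ for all $j$. Let each index $j_i$ be a function of $a_1,\dots,a_{i-1}$. Then for a type $\pi$ with $q$ classes,
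\begin{equation}\label{eq:count}
\sum_{\ba\text{ of type }\pi}\E\prod_{i=1}^NY_{a_i}(j_i)\le y_1^q\,y_0^{N-q}.
\end{equation}
To see this, bound by $y_0$ every factor whose label has occurred before. The other $q$ factors have distinct labels, so their expectation is a product. Now sum over these labels in reverse order of first occurrence. At each stage the label being summed appears in only one remaining factor, whose index $j_i$ is fixed by the earlier labels. Each sum is thus at most $y_1$, which proves \eqref{eq:count}.

The number $S(N,q)$ of types with $q$ classes is at most $\binom Nq q^{N-q}$, as we see by choosing the first element of each class and then placing the others.

Expanding the power gives
\[
e_j^TX^t=\sum_{\ba\in\cA^t}W(\ba)\,e_{k(a_t)}^T,\qquad
W(\ba)=\prod_{i=1}^t\xi_{a_i}c_{a_i}(j_i),
\]
where $j_1=j$ and $j_i=k(a_{i-1})$ for $i>1$.

(a) For $U\subseteq\cA$, let $Z_U$ be the part of this sum over the sequences whose set of labels is exactly $U$. If $U\ne U'$, take a label $a$ that lies in only one of the two sets. The expectation of each term of $\langle Z_U,Z_{U'}\rangle$ has a factor $\E\xi_a^i$, or its conjugate, with $1\le i\le t$. Hence $\E\langle Z_U,Z_{U'}\rangle=0$.

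If $|U|=q$, then $Z_U$ has $q!\,S(t,q)$ terms, so $\|Z_U\|_2^2\le q!\,S(t,q)\sum|W(\ba)|^2$, with the sum taken over those terms. Applying \eqref{eq:count} with $Y_a=|\xi_ac_a|^2$, we obtain
\[
\E\|e_j^TX^t\|_2^2
\le\sum_{q=1}^tq!\,S(t,q)^2\sigma^{2q}\eta^{2(t-q)}
\le\sum_{q=1}^t\binom tq^2(t\sigma^2)^q(t\eta)^{2(t-q)}
\le(\sqrt t\,\sigma+t\eta)^{2t}.
\]

(b) The squared norm is the sum of $W(\ba)\overline{W(\ba')}$ over pairs with $k(a_t)=k(a'_t)$. Join $\ba$ and $\ba'$ into a sequence of length $2t$. A term has mean zero if some label occurs exactly once, so only types with $q\le t$ contribute. Applying \eqref{eq:count} with $Y_a=|\xi_ac_a|$ gives
\[
\E\|e_j^TX^t\|_2^2\le\sum_{q=1}^t\binom{2t}q\beta^q(t\eta)^{2t-q}\le4^t(t\beta\eta)^t .\qedhere
\]
\end{proof}

\subsection{The construction}

\begin{algorithm}[Recombination of SPAI columns]\label{alg:main}
The inputs are $A$, the matrices $M_1,\dots,M_L$, and $\varepsilon$.
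\begin{enumerate}
\item Form the decompositions of Lemma~\ref{lem:mass}, and set $g_k=(\mu_k^2+G/n)^{1/2}$.
\item Form the flat triples of Proposition~\ref{prop:flat}. Take the sets $\cA_k$ to be disjoint, and write $k(a)=k$ for $a\in\cA_k$.
\item Define the nonnegative matrix $B$ and the vectors $w$ and $v$ by
\[
B_{jk}=\frac1{g_k}\sum_{a\in\cA_k}\frac{|(Az_a)(j)|^2}{\theta_a},\qquad
w=\Big(I-\frac B{16}\Big)^{-1}(g_1^2,\dots,g_n^2)^T,\qquad v_k=\sqrt{w_k}.
\]
\item Set $\Lambda=2^{14}L/\varepsilon^2$ and $p_a=\min\{1,\Lambda\theta_av_{k(a)}\}$. If $p_a=1$, set $\xi_a=0$. Otherwise draw $\xi_a$ independently as in Lemma~\ref{lem:xi}, with $p=p_a$.
\item Return $M=\sum_a(1-\xi_a)z_ae_{k(a)}^T$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Regard the outcome of steps 1--3 as fixed. By \eqref{eq:flat} and \eqref{eq:flatdec}, $\|B\|_1\le8$. The Neumann series for $w$ therefore converges and has nonnegative terms. Since $\|g\|_2^2=2G$, we get
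\begin{equation}\label{eq:w}
w_k\ge g_k^2\ge G/n,\qquad Bw\le16w,\qquad\sum_kw_k\le4G .
\end{equation}

\emph{Sparsity.} The vector $z_a$ contributes to $M$ with probability $p_a$. Hence
\[
\E\nnz(M)\le\sum_a2s_ap_a\le4\Lambda\sum_kv_kg_k\le4\Lambda\sqrt{4G}\sqrt{2G}\le12\Lambda G .
\]
With probability at least $4/5$, then, $\nnz(M)\le60\Lambda G$. By Lemma~\ref{lem:mass} this is at most $C\varepsilon^{-2}\Gamma\log^3n$.

\emph{Powers up to $L$.} By \eqref{eq:flatdec}, $R=I-AM=\sum_a\xi_aAz_ae_{k(a)}^T$. Let $V=\operatorname{diag}(v)$. Then $X=V^{-1}RV$ has the form \eqref{eq:X}, with $c_a(j)=(Az_a)(j)\,v_{k(a)}/v_j$. For every $a\in\cA_k$, including those with $p_a=1$,
\[
|\xi_a|\le\frac2{\Lambda\theta_av_k},\qquad\E|\xi_a|^2\le\frac4{\Lambda\theta_av_k}.
\]
The last condition in \eqref{eq:flat}, together with \eqref{eq:w}, gives
\[
|\xi_ac_a(j)|\le\frac{64g_j}{\Lambda v_j}\le\frac{64}\Lambda,
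\qquad
\sum_a\E|\xi_ac_a(j)|^2\le\frac4{\Lambda w_j}\sum_kB_{jk}g_kv_k\le\frac{4(Bw)(j)}{\Lambda w_j}\le\frac{64}\Lambda .
\]
We may thus apply Lemma~\ref{lem:powers}(a) with $\sigma^2=\eta=64/\Lambda$. For $t\le L$ we have $\sqrt t\,\sigma+t\eta\le\varepsilon/16+\varepsilon^2/256\le\varepsilon/8$. Since $R^t=VX^tV^{-1}$,
\[
\E\|R^t\|_F^2\le\frac1{\min_kw_k}\sum_jw_j\,\E\|e_j^TX^t\|_2^2\le4n(\varepsilon/8)^{2t}\qquad(1\le t\le L).
\]
It follows that $\sum_{t=1}^L(2/\varepsilon)^{2t}\|R^t\|_F^2$ has mean at most $4n/15$. With probability at least $11/15$ this sum is at most $n$, and then
\begin{equation}\label{eq:short}
\|R^t\|_F\le\sqrt n\,(\varepsilon/2)^t\qquad(0\le t\le L).
\end{equation}
The sparsity bound and \eqref{eq:short} hold together with probability greater than $1/2$.

\emph{All powers.} From \eqref{eq:short} and $2^L\ge n$ we get $\|R^L\|_2\le\varepsilon^L$. Writing $t=iL+t'$ with $0\le t'<L$, we conclude that $\|R^t\|_F\le\|R^L\|_2^i\|R^{t'}\|_F\le\sqrt n\,\varepsilon^t$.

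\emph{Cost.} We count arithmetic operations, square roots, comparisons and random draws, and regard the root of unity $\zeta$ as given. Each use of Lemma~\ref{lem:maurey} involves at most $n(L+1)$ vectors and succeeds with probability at least $1/4$. Between the rounds of Proposition~\ref{prop:flat} we apply Carath\'eodory's theorem for cones to the points $(d_i,\text{mass of }d_i)\in\R^{2n+1}$. This replaces the current decomposition by at most $2n+1$ positive multiples of its vectors, with the same sum and mass, and can be done by Gaussian elimination. Thus all lists have polynomial length. Finally, the sparsity bound and \eqref{eq:short} can be checked, and steps 4 and 5 repeated until both hold.
\end{proof}

\subsection{Real preconditioners}

Real weights cannot have a vanishing second moment. Part (b) of Lemma~\ref{lem:powers} avoids that requirement, at the price of using the $1$-norm of the residuals.

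\begin{theorem}\label{thm:real}
Let $A\in\R^{n\times n}$ be nonsingular, with at most $\nu$ nonzeros per column, and let $\gamma\ge1$. Suppose that for every $k$ and every $\delta\in(0,1)$ some vector $m$ has $\nnz(m)\le\gamma/\delta^2$ and $\|e_k-Am\|_2\le\delta$. Then for every $\varepsilon\in(0,1)$ there is a real matrix $M$ with
\[
\nnz(M)\le C\varepsilon^{-2}\nu^{1/2}\gamma^{3/2}\,n\log^4n,\qquad
\|(I-AM)^t\|_F\le n\,\varepsilon^t\quad(t\ge0).
\]
\end{theorem}

\begin{proof}
By taking real parts we may assume that the given vectors are real, and then so are all vectors constructed from them. The proof of Lemma~\ref{lem:mass}, applied to one column at a time, gives $\mu_k\le\bar g:=3\sqrt\gamma\,(L+1)$. Use Proposition~\ref{prop:flat} with $g_k=\bar g$ for all $k$.

Since $\nnz(Az_a)\le2\nu s_a$, we have $\|Az_a\|_1\le3\sqrt\nu\,\theta_as_a$. The matrix with entries $B_{jk}=\sum_{a\in\cA_k}|(Az_a)(j)|$ therefore has $\|B\|_1\le\beta_0:=6\sqrt\nu\,\bar g$. The vector $v=(I-B/(2\beta_0))^{-1}\mathbf1$ satisfies $v\ge\mathbf1$, $Bv\le2\beta_0v$ and $\|v\|_1\le2n$.

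Set $\Lambda=2^{18}\sqrt\nu\,\bar g^2L/\varepsilon^2$ and $p_a=\min\{1,\Lambda\theta_av_{k(a)}\}$. Let $\xi_a=1-1/p_a$ with probability $p_a$, and $\xi_a=1$ otherwise. Then $\E\xi_a=0$, $\E|\xi_a|\le2$ and $|\xi_a|\le1/(\Lambda\theta_av_{k(a)})$. Define $M$ and $X$ as before. We have $\E\nnz(M)\le8\Lambda\bar gn$, which has the stated order.

Lemma~\ref{lem:powers}(b) applies for $t\le L$ with $\eta=32\bar g/\Lambda$ and $\beta=4\beta_0$, and $4L\beta\eta\le(\varepsilon/8)^2$. Hence $\E\|R^t\|_F^2\le\|v\|_2^2(\varepsilon/8)^{2t}\le4n^2(\varepsilon/8)^{2t}$. The rest of the proof of Theorem~\ref{thm:main} applies with $n$ in place of $\sqrt n$.
\end{proof}

\subsection{Iterative refinement in mixed precision}

Suppose that $A^T$ satisfies (T) or (S). Let $M$ be the matrix of Theorem~\ref{thm:main} for $A^T$, and put $P=M^T$ and $E=I-PA$. Then $\|E^t\|_F\le\sqrt n\,\varepsilon^t$ for all $t$. For $\varepsilon\le1/2$, Corollary~\ref{cor:kappa} gives $\kappa_\infty(PA)\le(1+2n\varepsilon)^2$, which is \eqref{eq:CK} as an inequality.

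We now show that convergence survives low precision. We assume the standard model of complex floating point arithmetic \cite[Chapter 3]{Higham}, with no overflow or underflow.

\begin{theorem}\label{thm:ir}
There is an absolute constant $C_0$ such that the following holds. Let $P$ be as above and let $b\neq0$. Suppose that $u_r\le u\le u_f$ and
\begin{equation}\label{eq:prec}
C_0\,n^2u_f\cond_2(A)\le\varepsilon\le1/4 .
\end{equation}
Then the computed iterates of Algorithm~\ref{alg:ir} satisfy
\[
\frac{\|x-\xhat_i\|_2}{\|x\|_2}\le\sqrt n\,(2\varepsilon)^i+C\big(\sqrt n\,u+n^2u_r\cond_2(A,x)\big).
\]
\end{theorem}

\begin{proof}
Define a norm by $\|y\|_*=\sup_{t\ge0}\varepsilon^{-t}\|E^ty\|_2$. It satisfies
\[
\|y\|_2\le\|y\|_*\le\sqrt n\,\|y\|_2,\qquad\|Ey\|_*\le\varepsilon\|y\|_* .
\]
Let $f_i=x-\xhat_i$. The computed residual is $Af_i+\Delta r_i$, where $|\Delta r_i|\le Cnu_r|A|(|x|+|f_i|)$. Rounding $P$, rounding the residual and forming the product give
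\[
\widehat d_i=(P+\Delta P_i)(Af_i+\Delta r_i),\qquad|\Delta P_i|\le Cnu_f|P| .
\]
Hence $f_i':=f_i-\widehat d_i=Ef_i+h_i$, where $|h_i|\le Cn|P||A|(u_f|f_i|+u_r|x|)$.

Since $P=(I-E)A^{-1}$, we have $|P|\le|I-E||A^{-1}|$, and $\big\||I-E|\big\|_2\le1+\|E\|_F\le2\sqrt n$. Therefore
\[
\|f_i'\|_*\le\big(\varepsilon+Cn^2u_f\cond_2(A)\big)\|f_i\|_*+Cn^2u_r\cond_2(A,x)\|x\|_2 .
\]
The rounding error of the update is at most $u(|x|+|f_i'|)$, so
\[
\|f_{i+1}\|_*\le(1+\sqrt n\,u)\|f_i'\|_*+\sqrt n\,u\|x\|_2 .
\]
If $C_0$ is large enough, \eqref{eq:prec} makes the coefficient of $\|f_i\|_*$ in the first inequality at most $3\varepsilon/2$, and gives $\sqrt n\,u\le1/3$. The error thus contracts by a factor $2\varepsilon\le1/2$ in the norm $\|\cdot\|_*$, apart from the two additive terms. Summing the recurrence from $f_0=x$ proves the claim.
\end{proof}

Condition \eqref{eq:prec} has the same form as the condition under which \cite{CK} shows that the SPAI stopping test can be met: $u_f$ times a Skeel condition number should be less than $\varepsilon$, up to dimensional factors. For the recombined preconditioner, a condition of this form guarantees convergence of the refinement itself. If $A$ and $b$ are real, the iteration is run in complex arithmetic, and taking the real part at the end does not increase the error.

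\section{Examples}\label{sec:examples}

\subsection{Matrices with nearly linear cost}

We first describe the elliptic problems that we treat. Let $\Omega\subset\Z^d$ be any finite set. The unknowns are functions $y:\Omega\to\C^c$, extended by zero, so that $n=c|\Omega|$. Let $\nabla^my$ be the array of all forward differences of order $m\ge1$. We call $A$ \emph{uniformly elliptic with parameters $(d,c,m,\beta)$} if there are matrices $K(x)$ with $\|K(x)\|_2\le\beta$ such that, for all $y$ and $y'$,
\[
\langle Ay,y'\rangle=\sum_{x\in\Z^d}\langle K(x)\nabla^my(x),\nabla^my'(x)\rangle,
\qquad
\operatorname{Re}\langle Ay,y\rangle\ge\|\nabla^my\|_2^2 .
\]
Such a matrix is nonsingular. No smoothness or symmetry of $K$ is required. The class includes difference schemes for diffusion, elasticity and plate problems with Dirichlet conditions and coefficients of bounded contrast.

\begin{proposition}\label{prop:classes}
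Let $A\in\C^{n\times n}$ be nonsingular.
\begin{itemize}
\item[\rm(a)] If $|a_{jj}|\ge\sum_{i\ne j}|a_{ij}|$ for all $j$, then each column reaches any tolerance $\delta$ with at most $\delta^{-2}$ nonzeros. In particular, {\rm(T)} holds with $\Gamma=n$.
\item[\rm(b)] If $a_{ij}=0$ for $|i-j|>\beta$, where $\beta\ge1$, then {\rm(S)} holds with $\Gamma=4\beta n$.
\item[\rm(c)] If $A$ is uniformly elliptic, then {\rm(S)} holds with $\Gamma=Cn\log^dn$, where $C$ depends only on $(d,c,m,\beta)$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The construction is a signed form of the divisible sandpile \cite{LP}. Scaling the columns of $A$ does not affect the claim, so let $A=I-Q$ with $\|Q\|_1\le1$. Let $\Pi$ be the nearest point projection onto $\{r\in\C^n:\|r\|_\infty\le\delta^2\}$. By Brouwer's theorem, the map $r\mapsto\Pi(r+A^{-1}(e_k-r))$ has a fixed point $r$.

Put $y=A^{-1}(e_k-r)$, so that $r=\Pi(r+y)$. Wherever $y(j)\ne0$ we then have $r(j)=\delta^2y(j)/|y(j)|$. Consequently,
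\[
\|r\|_1+\|y\|_1=\|r+y\|_1=\|e_k+Qy\|_1\le1+\|y\|_1 .
\]
Thus $\|r\|_1\le1$. This gives $\nnz(y)\le\delta^{-2}$ and $\|e_k-Ay\|_2^2\le\|r\|_\infty\|r\|_1\le\delta^2$.

(b) For $s\ge n$ use $A^{-1}$. Otherwise, split the indices into $\lceil n/s\rceil$ intervals $J$ of length at most $s$, and for $k\in J$ solve the least squares problem with pattern $J$. The columns of $A$ indexed by $J$ span a space of dimension $|J|$. They are supported on a set $J'\supseteq J$ with $|J'|\le|J|+2\beta$. The squared distances from this space to the vectors $e_k$, $k\in J'$, sum to $|J'|-|J|$. Hence $\|I-A\widetilde M\|_F^2\le2\beta\lceil n/s\rceil\le4\beta n/s$.

(c) In this part, constants depend on $(d,c,m,\beta)$. Let $1/n\le\tau\le1$ and $\lambda=\tau^{2m}$, and define
\[
H=\lambda(A+\lambda I)^{-1},\qquad M'=\lambda^{-1}(H+H^2+\dots+H^d).
\]
Then $I-AM'=H^d$. We bound this residual and then truncate $M'$.

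Let $\lambda_i$ and $y_i$ be the eigenvalues and orthonormal eigenvectors of the form $\|\nabla^my\|_2^2$ on $\Omega$. When both are listed in increasing order, the singular values of a matrix are at least the eigenvalues of its Hermitian part \cite[Proposition III.5.1]{Bhatia}. So the $i$th singular value of $A+\lambda I$ is at least $\lambda_i+\lambda$. H\"older's inequality for Schatten norms then gives
\[
\|H^d\|_F^2\le\sum_iF(\lambda_i),\qquad F(z)=(1+z/\lambda)^{-2d}.
\]
We estimate this sum by Berezin's argument; see \cite{Laptev}. The symbol of $\nabla$ is $D(\omega)=(e^{\mathrm i\omega_j}-1)_{j=1}^d$, and $\|D(\omega)\|_2\ge(2/\pi)\|\omega\|_2$ on $[-\pi,\pi]^d$. Each $\lambda_i$ is the mean of $\|D(\omega)\|_2^{2m}$ under the probability measure $\|\widehat y_i(\omega)\|_2^2\,d\omega/(2\pi)^d$, where the hat now denotes the Fourier transform. By Parseval's identity, $\sum_i\|\widehat y_i(\omega)\|_2^2=n$ for every $\omega$. Since $F$ is convex, Jensen's inequality yields
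\begin{equation}\label{eq:Hd}
\|H^d\|_F^2\le\frac n{(2\pi)^d}\int_{[-\pi,\pi]^d}F\big(\|D(\omega)\|_2^{2m}\big)\,d\omega\le Cn\tau^d .
\end{equation}

Next we use the argument of Combes and Thomas \cite{CT}. Let $\Phi$ be multiplication by $e^{\varphi x_j}$, where $1\le j\le d$ and $|\varphi|=c_0\tau$ for a small constant $c_0\le1$. Conjugating $\nabla$ by $\Phi^{\pm1}$ changes its symbol by at most $2c_0\tau$. It therefore changes the symbol of $\nabla^m$ by at most $Cc_0(\|D\|_2^m+\tau^m)$, with $C$ independent of $c_0$. Because $K$ commutes with $\Phi$,
\begin{align*}
\operatorname{Re}\langle\Phi A\Phi^{-1}y,y\rangle
&=\operatorname{Re}\langle K\,\Phi\nabla^m\Phi^{-1}y,\ \Phi^{-1}\nabla^m\Phi y\rangle\\
&\ge\|\nabla^my\|_2^2-Cc_0\big(\|\nabla^my\|_2^2+\lambda\|y\|_2^2\big)\ge-\tfrac\lambda2\|y\|_2^2
\end{align*}
if $c_0$ is small enough. Thus $\|\Phi H\Phi^{-1}\|_2\le2$ and $\|\Phi M'\Phi^{-1}\|_2\le C/\lambda$. By choosing $j$ and the sign of $\varphi$, we see that an entry of $M'$ that couples nodes $x$ and $x'$ is at most $Cn^{2m}e^{-c_0\tau\|x-x'\|_\infty}$ in modulus.

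Drop all entries with $\|x-x'\|_\infty>C_1\tau^{-1}\log n$. Since $\|A\|_2\le C$, a large enough $C_1$ ensures that the residual changes by at most $n^{-d}\le\tau^{d/2}$ in the Frobenius norm. By \eqref{eq:Hd}, the resulting matrix $\widetilde M$ has $\|I-A\widetilde M\|_F^2\le Cn\tau^d$. It has at most $C_2\tau^{-d}\log^dn$ nonzeros per column, with $C_2\ge1$. For $C_2\log^dn\le s<n$, choose $\tau$ to make this count equal to $s$. For $s\ge n$ use $A^{-1}$, and for the remaining $s$ use the zero matrix.
\end{proof}

Together with Theorems~\ref{thm:main} and~\ref{thm:real}, this gives the following.

\begin{corollary}\label{cor:classes}
Let $A$ be nonsingular and let $\varepsilon\in(0,1)$. There is a complex matrix $M$ with $\|(I-AM)^t\|_F\le\sqrt n\,\varepsilon^t$ for all $t\ge0$, and with the following number of nonzeros.
\begin{center}
\begin{tabular}{l|l}
Class of $A$ & $\nnz(M)$\\ \hline
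column diagonally dominant, sparse or dense & $O(\varepsilon^{-2}n\log^3n)$\\
bandwidth $\beta\ge1$, arbitrary entries & $O(\varepsilon^{-2}\beta n\log^3n)$\\
uniformly elliptic, with fixed $(d,c,m,\beta)$ & $O(\varepsilon^{-2}n\log^{d+3}n)$
\end{tabular}
\end{center}
If $A$ is real and column diagonally dominant, with at most $\nu$ nonzeros per column, there is also a real $M$ with $O(\varepsilon^{-2}\sqrt\nu\,n\log^4n)$ nonzeros and $\|(I-AM)^t\|_F\le n\varepsilon^t$ for all $t\ge0$.
\end{corollary}

In particular, the inverse of the Dirichlet Laplacian on a grid of fixed dimension can be replaced by one real matrix with $O(n\log^4n)$ nonzeros, for which the stationary iteration converges at a rate independent of the mesh.

\subsection{Matrices for which the bound is attained}

We now show that the dependence on $\Gamma$ cannot be improved, apart from the logarithms. The lower bounds hold for all complex $M$, however it is constructed. They also hold for a goal much weaker than \eqref{eq:main}, namely that $\kappa_2(AM)$ be at most some prescribed number.

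\begin{lemma}\label{lem:lower}
Let $A_0\in\C^{n\times n}$ have a null space of dimension $q\ge1$, in which every nonzero vector has at least $w$ nonzeros. For every $K\ge1$ there is $\eta>0$ such that $\|A-A_0\|_2\le\eta$ and $\kappa_2(AM)\le K$ imply $\nnz(M)\ge qw$.
\end{lemma}

\begin{proof}
By compactness there is $c>0$ such that $\|A_0y\|_2\ge2c\|y\|_2$ whenever $\nnz(y)<w$. Take $0<\eta<c/(K\sqrt n)$. Then $\|Ay\|_2\ge c\|y\|_2$ for all such $y$.

Suppose that fewer than $q$ columns of $M$ have $w$ or more nonzeros. Then there is a unit vector $h$ with $h^*A_0=0$ and $h^*Am_k=0$ for all those columns. Every other column satisfies $|h^*Am_k|\le\eta\|m_k\|_2\le(\eta/c)\|AM\|_2$. The smallest singular value of $AM$ is thus at most $(\sqrt n\,\eta/c)\|AM\|_2$, which contradicts $\kappa_2(AM)\le K$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $K\ge1$ be arbitrary, and possibly dependent on $n$.
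\begin{itemize}
\item[\rm(a)] For every $n$ and every odd $q\le n/2$ there is a real symmetric positive definite $A$ with the following properties. The identity matrix meets every tolerance $\delta\ge\sqrt{q/n}$, and {\rm(T)} holds with $\Gamma=qn$. Every $M$ with $\kappa_2(AM)\le K$ has $\nnz(M)\ge\Gamma/2$.
\item[\rm(b)] For every $n=4N^2$ there is a real nonsingular $A$, with at most three nonzeros per row and column, that satisfies {\rm(S)} with $\Gamma=48n^{3/2}$. Every $M$ with $\kappa_2(AM)\le K$ has $\nnz(M)\ge n^{3/2}/16$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\Pi$ be the orthogonal projector onto the trigonometric polynomials of degree at most $(q-1)/2$, sampled at $n$ equally spaced points. It is a real circulant of rank $q$, with diagonal entries $q/n$. A nonzero vector in its range has at most $q-1$ zeros. Apply Lemma~\ref{lem:lower} to $A_0=I-\Pi$ and $A=A_0+\eta\Pi$, with $\eta<1$. This gives $\nnz(M)\ge q(n-q+1)\ge qn/2$.

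The columns of $I-A=(1-\eta)\Pi$ have norm at most $\sqrt{q/n}$. So the identity serves in (T) for $\delta\ge\sqrt{q/n}$. For smaller $\delta$ we can use $A^{-1}$, since $n^2\le qn/\delta^2$.

(b) Index the unknowns by pairs $(t,i)$ with $0\le t,i<2N$, and put $y_{t,-1}=0$. Define
\[
(Ay)_{t,i}=y_{t,i}-y_{t-1,i}-y_{t-1,i-1}\quad(t\ge1),\qquad
(Ay)_{0,i}=\begin{cases}\eta\,y_{0,i},&i<N,\\ y_{0,i},&i\ge N.\end{cases}
\]
For $\eta>0$ this matrix is triangular and nonsingular. Let $A_0$ be the matrix for $\eta=0$. Its null vectors correspond to the polynomials $f$ of degree less than $N$. For $t\le N$, layer $t$ of the null vector lists the coefficients of $(1+z)^tf(z)$.

A nonzero polynomial with a nonzero root of multiplicity $t$ has at least $t+1$ terms, by the nonsingularity of Vandermonde matrices. Every nonzero null vector therefore has more than $N^2/2=n/8$ nonzeros. For small $\eta$, Lemma~\ref{lem:lower} gives $\nnz(M)\ge Nn/8=n^{3/2}/16$.

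To verify (S), let $s<n$ and $\ell=\lfloor\sqrt s\rfloor$. Tile the grid by $\lceil2N/\ell\rceil^2\le4n/\ell^2$ rectangles with sides at most $\ell$. The columns of one tile are supported on that tile and at most $3\ell$ further nodes. The argument of Proposition~\ref{prop:classes}(b) gives $\|I-A\widetilde M\|_F^2\le12n/\ell$. Since $s\le4\ell^2$ and $\ell\le\sqrt n$, this is at most $48n^{3/2}/s$. For $s\ge n$ use $A^{-1}$.
\end{proof}

Part (a) has two further consequences. First, take $q=1$ and run the SPAI algorithm on this matrix, starting from the diagonal pattern, with any tolerance $\delta\ge n^{-1/2}$. It stops at once. Since $A$ is circulant, it returns a multiple of the identity, and $\kappa_2(AM)=1/\eta$ is arbitrarily large. No estimate of the form \eqref{eq:CK} can therefore hold in general for the output of a single run at such a tolerance. Some modification of the preconditioner is necessary.

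Second, fix $\alpha>2$ and $\varepsilon\in(0,1)$, and consider all matrices for which every tolerance $\delta$ can be met with $n\delta^{-\alpha}$ nonzeros. Since $n^2$ nonzeros always suffice, they satisfy (T) with $\Gamma=n^{2-2/\alpha}$. Theorem~\ref{thm:main} then gives $O(n^{2-2/\alpha}\log^3n)$ nonzeros. For large $n$, let $q$ be the largest odd integer not exceeding $n^{1-2/\alpha}$. The matrix in part (a) belongs to this class and needs $\Omega(n^{2-2/\alpha})$ nonzeros. This is the threshold described in the introduction.

\section{Conclusions and future work}\label{sec:conclusion}

A single SPAI run at a practical tolerance gives no control over the conditioning of the preconditioned matrix. The runs at all dyadic tolerances, taken together, do. If tolerance $\delta$ costs at most $\Gamma/\delta^2$ nonzeros, they can be recombined into one complex matrix with $O(\varepsilon^{-2}\Gamma\log^3n)$ nonzeros whose residual powers are bounded by $\sqrt n\,\varepsilon^t$. For fixed $\varepsilon$, a count of order $\Gamma$ is necessary in the worst case. Under \eqref{eq:prec}, the corresponding left preconditioner can be stored and applied in low precision within plain iterative refinement.

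Several questions remain. We do not know whether Theorem~\ref{thm:main} holds with a real $M$ for every real $A$, or how many of its logarithms are needed. The bounds on $\Gamma$ in Proposition~\ref{prop:classes} use patterns chosen for the proof, and it would be useful to know when the greedy rule of Grote and Huckle attains them. The main practical question concerns setup. Algorithm~\ref{alg:main} examines every column at every tolerance, although it keeps only a small fraction of the accurate ones. A version that computes only what it keeps, together with a rounding error analysis of the recombination, would be the natural starting point for experiments.

\end{document}
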